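# A Strict Stage Hierarchy for Strongly Monotone Affine Multistage Stochastic Variational Inequalities with Bounded Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eliminating the later decisions from a strongly monotone multistage stochastic variational inequality (MSVI) leaves a strongly monotone map of the first-stage decision. We ask which maps arise, and how the answer depends on the number $T$ of stages. We treat affine, uniformly strongly monotone MSVIs with bounded data, boundedly many linear constraints and $n\ge3$ first-stage variables. The distribution and the finite recourse dimensions are arbitrary. Put $s_2=(n+3)/2$ and $s_{T+1}=n/2+2-n/s_T$. On the unit cube, every strongly monotone $C^s$ map with $s>s_T$ is exactly the first-stage map of such a $T$-stage problem. For $1\le s<s_T$, a generic one is not. Since $s_T$ strictly decreases, each additional stage produces new maps.

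**Keywords:** Stochastic variational inequality; Monotonicity; Realizability; Metric entropy
**MSC 2020:** 90C33; 90C15; 41A46

## 1 Introduction

MSVIs were introduced by Rockafellar and Wets [1] to model optimization and equilibrium when information arrives over time. Progressive hedging for them was developed in [2], and two-stage sample average approximation was analysed in [3]. Jiang and Sun [4] proved that strong monotonicity survives the elimination of later stages. A strongly monotone MSVI therefore reduces to
$$0\in F(x_1)+\mathcal N_{\mathcal C_1}(x_1)$$
with $F$ strongly monotone. We call $F$ the *first-stage map*. It records how the first decision responds to changes in the first-stage costs.

That conclusion is the same for every number of stages, which suggests two questions. Which strongly monotone maps occur when the stages are affine and polyhedral? Can a long problem always be replaced by a shorter one with the same first-stage map, if we may change the distribution and add recourse variables?

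Related deterministic results concern piecewise affine maps [5] and piecewise polyhedral monotone operators [6]. For general distributions, the closest work lies in approximation theory. Averages of the functions $(\langle a,x\rangle+b)_+$ correspond to very simple two-stage recourse. They represent all $C^s$ functions with $s>(n+3)/2$ [7, 8], and their entropy exponent is $2n/(n+3)$ [9, 10]. Iterated averages form the tree-like spaces of E and Wojtowytsch [11], which in high dimension do not contain all Lipschitz functions [12]. One and two layers of averaging were separated in [13]. We know of no earlier sharp threshold beyond one layer, and of no separation at every depth. MSVIs also have feedback between stages, which these spaces lack.

Our contributions hold for $n\ge3$, on the unit cube, for the affine problems described in Assumption 1.

- We prove a converse of the monotonicity theorem of [4]: every strongly monotone $C^s$ map with $s>s_T$ is a $T$-stage first-stage map.
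- For every fixed, sufficiently large bound on the data and dimensions, the $T$-stage first-stage maps have metric entropy $\epsilon^{-n/s_T+o(1)}$. Hence $s_T$ cannot be lowered.
- For every $T\ge2$, some $(T+1)$-stage problem with $2n$ variables per recourse stage has a first-stage map that no $T$-stage problem has, whatever its dimensions.

Section 2 sets up the model. Section 3 constructs realizations, and Section 4 proves the entropy bound and the hierarchy. Section 5 concludes.

## 2 Models and Preliminaries

**Notations.** Throughout, $n\ge3$ and $X=[0,1]^n$. We write $|\cdot|$ for the Euclidean norm, $\|g\|_\infty=\sup_X|g|$, and $\Pi_{\mathcal C}$ for the projection onto $\mathcal C$. The symbol $C^s$ denotes the Hölder space of scalar or $\mathbb R^n$-valued functions on $X$. Its elements extend, with comparable norm, to $C^s$ functions on $\mathbb R^n$ with a fixed compact support. Constants $C$ may change from line to line.

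### 2.1 First-Stage Maps

Let $\xi_1,\dots,\xi_T$ be random vectors, with $\xi_1$ deterministic and $T\ge2$. Put $\xi_{[t]}=(\xi_1,\dots,\xi_t)$. Let $\mathbb E_t$ be the expectation given $\xi_{[t]}$, computed from fixed transition kernels. The decision $x_t\in\mathbb R^{n_t}$ depends on $\xi_{[t]}$, and $n_1=n$. The affine case of the model in [4] is
$$0\in\mathbb E_t[\Phi_t]+\mathcal N_{\mathcal C_t}(x_t),\qquad \Phi_t=A_tx_{t-1}+B_tx_t+D_tx_{t+1}+q_t,\qquad t=1,\dots,T. \tag{1}$$
Here $\mathcal N$ is the normal cone, and the terms with $A_1$ and $D_T$ are absent. The coefficients of $\Phi_t$ are Borel functions of $\xi_{[t+1]}$, or of $\xi_{[T]}$ when $t=T$. Stacking the $\Phi_t$ gives a random affine map $z\mapsto Mz+q$.

**Assumption 1.** *There is an integer $K$ such that, for every realization and every $t$:*

*(i) $n_t\le K$, $\|M\|\le K$ and $|q|\le K$;*

*(ii) $\langle Mz,z\rangle\ge|z|^2/K$ for all $z$;*

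*(iii) $\mathcal C_t$ is given by at most $K$ linear inequalities whose coefficients are Borel functions of $\xi_{[t]}$, and it contains a point of norm at most $K$.*

For each history, define backwards
$$R_T(y)=B_Ty+q_T,\qquad R_t(y)=\mathbb E_t[B_ty+D_t\hat x_{t+1}(y)+q_t], \tag{2}$$
where, for $t\ge2$, $\hat x_t(w)$ is the solution $y$ of
$$0\in\mathbb E_t[A_t]w+R_t(y)+\mathcal N_{\mathcal C_t}(y).$$
Proposition 2.1 shows that these maps are well defined.

**Definition 2.1.** *The first-stage map of (1) is $F=R_1|_X$. Let $\mathcal F_T(K)$ be the set of first-stage maps of $T$-stage problems satisfying Assumption 1 with constant $K$, and let $\mathcal F_T=\bigcup_K\mathcal F_T(K)$.*

Adding a decoupled stage shows that $\mathcal F_T\subseteq\mathcal F_{T+1}$. The set $\mathcal F_T$ is closed under positive multiples. It is also closed under sums: run two problems with independent noise and a common $x_1$, and add their maps $\Phi_1$.

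Our thresholds are
$$s_2=\frac{n+3}2,\qquad s_{T+1}=\frac n2+2-\frac n{s_T}. \tag{3}$$
The function $s\mapsto n/2+2-n/s$ is increasing, with fixed points $2$ and $n/2$, and
$$s_T-s_{T+1}=(s_T-2)(s_T-n/2)/s_T.$$
Thus $s_T$ strictly decreases to $\max\{2,n/2\}$. Since $s_2\le n$,
$$1\le n/s_T<\min\{2,n/2\}. \tag{4}$$

### 2.2 Differences of Convex Functions

A *control* of $g:\mathbb R^k\to\mathbb R$ is a function $c$ such that $c+g$ and $c-g$ are convex. We call $g$ *$L$-DC* if $|g(0)|\le L$ and both $g$ and some control are $L$-Lipschitz. For vector-valued maps this is required of each component. A family is *DC-bounded* if one $L$ works for all its members.

The $L$-DC functions form a convex set. It is closed under pointwise limits, by the Arzelà–Ascoli theorem applied to controls with $c(0)=0$. It is therefore closed under expectations.

The next two lemmas are uniform versions of results of Veselý and Zajíček [14].

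**Lemma 2.1.** *(i) Compositions of members of two DC-bounded families form a DC-bounded family.*

*(ii) Let $f_1,\dots,f_m$ and their controls $c_1,\dots,c_m$ be $L$-Lipschitz. If $f$ is continuous and $f(x)\in\{f_1(x),\dots,f_m(x)\}$ for all $x$, then $f$ has a $2m^2L$-Lipschitz control.*

*Proof.* Part (i): An $L$-DC function is a difference of two convex $L$-Lipschitz functions. Let $a$ be one of these, and let the components of $u$ have controls $c_j$. Then $a\circ u+L\sum_jc_j$ is a supremum of the convex functions $\langle p,u\rangle+L\sum_jc_j+\text{const}$, with $|p|\le L$. So $a\circ u$ is a difference of convex functions with uniformly bounded Lipschitz constants.

Part (ii): Put
$$c=\tfrac12\sum_{i,j}\big(c_i+c_j+|f_i-f_j|\big).$$
Each summand is a maximum of two convex functions. Fix $x$, and write $\Delta g=g(x+e)+g(x-e)-2g(x)$. For small $e$, continuity gives indices $i,j$ with $f(x+e)=f_i(x+e)$, $f(x-e)=f_j(x-e)$ and $f_i(x)=f_j(x)=f(x)$. Hence
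$$|\Delta f|\le\tfrac12|\Delta f_i+\Delta f_j|+\tfrac12\Delta|f_i-f_j|\le\Delta c.$$
The continuous functions $c\pm f$ thus satisfy the midpoint inequality locally at each point, so they are convex. ∎

**Lemma 2.2.** *Consider a DC-bounded family of maps $\Theta:\mathbb R^k\times\mathbb R^m\to\mathbb R^m$ that are $\rho$-Lipschitz in the second argument, with $\rho<1$ fixed. The maps $\phi_\Theta$ defined by $\phi_\Theta(w)=\Theta(w,\phi_\Theta(w))$ form a DC-bounded family.*

*Proof.* The contraction property bounds $|\phi_\Theta(0)|$ and the Lipschitz constant of $\phi_\Theta$. It remains to find a control.

Let $m=1$ and $\kappa=1-\rho$. The function $G=y-\Theta(w,y)$ is $L$-DC for a uniform $L$. If $c$ is its control, then $a=c+|G|$ is convex and $2L$-Lipschitz. Since $|G(w,y)|\ge\kappa|y-\phi_\Theta(w)|$, the interval $\partial_ya(w,\phi_\Theta(w))\subseteq[-2L,2L]$ has length at least $2\kappa$. It therefore contains two consecutive points $\lambda,\lambda+\kappa$ of $\kappa\mathbb Z$.

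Put $b_\lambda(w)=\inf_y\{a(w,y)-\lambda y\}$. If $b_\lambda$ is finite somewhere, it is convex and $2L$-Lipschitz everywhere. For the pair just found,
$$\phi_\Theta(w)=\big(b_\lambda(w)-b_{\lambda+\kappa}(w)\big)/\kappa.$$
Only boundedly many pairs occur as $w$ varies, so Lemma 2.1(ii) applies.

For $m>1$, write $y=(y',y_m)$ and $\Theta=(\Theta',\Theta_m)$. Solve the last equation as $y_m=\eta(w,y')$. By the scalar case and Lemma 2.1(i), the maps $\Theta'(w,y',\eta(w,y'))$ are DC-bounded. For fixed $w$, increments satisfy
$$|\delta\Theta'|^2+|\delta\eta|^2\le\rho^2\big(|\delta y'|^2+|\delta\eta|^2\big).$$
So these maps are $\rho$-Lipschitz in $y'$, and induction on $m$ finishes the proof. ∎

Fix $T$, $K$ and the dimensions $n_t$. Let $\mathcal R_t$ and $\mathcal S_t$ be the families of all maps $R_t$ and $\hat x_t$, over all problems satisfying Assumption 1 and all histories.

**Proposition 2.1.** *The recursion (2) is well defined, each $R_t$ is strongly monotone with modulus $1/K$, and $\mathcal R_t$ and $\mathcal S_t$ are DC-bounded.*

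*Proof.* We use backward induction. The family $\mathcal R_T$ is DC-bounded, and by (2) so is $\mathcal R_t$ once $\mathcal S_{t+1}$ is.

Strong monotonicity follows as in [4, Theorem 3.1]. Start from $x_t=y$ and $x_t'=y'$, and continue both with the maps $\hat x_r$. Put $d_r=x_r-x_r'$ for $r\ge t$ and $d_r=0$ for $r<t$. Then
$$\frac1K\,\mathbb E_t|d|^2\le\langle R_t(y)-R_t(y'),d_t\rangle+\sum_{r>t}\mathbb E_t\big\langle\mathbb E_r[\Phi_r-\Phi_r'],d_r\big\rangle.$$
Each term of the sum is nonpositive, because normal cones are monotone.

Let $L\ge1$ be a Lipschitz constant for $\mathcal R_t$, and put $\gamma=1/(KL^2)$. For $t\ge2$, $\hat x_t(w)$ is the fixed point of
$$\Theta(w,y)=\Pi_{\mathcal C_t}\big(y-\gamma\,\mathbb E_t[A_t]w-\gamma R_t(y)\big), \tag{5}$$
which is a contraction in $y$ with factor $(1-(KL)^{-2})^{1/2}$. Picard iteration gives measurability in the history. The map $\Pi_{\mathcal C_t}$ is a nonexpansive selection of at most $2^K$ affine projections, and $|\Pi_{\mathcal C_t}(0)|\le K$. By Lemma 2.1 the maps (5) are DC-bounded, and by Lemma 2.2 so is $\mathcal S_t$. ∎

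The same inequality with $d_1=0$ shows that, given $x_1$, the later stages of (1) have only one square-integrable solution.

## 3 Realizability

We first represent smooth functions by iterated averages, and then convert these averages into MSVIs. Following [11], define compact convex symmetric subsets of $C(X)$ by
$$\mathcal B_1=\{\langle a,\cdot\rangle+b:|a|+|b|\le1\},\qquad\mathcal B_{T+1}=\overline{\operatorname{conv}}\{\pm g_+:g\in\mathcal B_T\}.$$
Let $\|\cdot\|_{(T)}$ be the gauge of $\mathcal B_T$. Since $\mathcal B_T$ is closed and convex, the triangle inequality extends to series and integrals in $C(X)$. Also, $\|1\|_{(T)}\le1$ and $\|g\|_{(T+1)}\le2\|g\|_{(T)}$.

**Lemma 3.1.** *If $g,g_0,\dots,g_n$ are bounded by $1$ on $X$, and $\varphi$ lies in the Sobolev space $H^2(-1,1)$, then*
$$\|\varphi\circ g\|_{(T+1)}\le C\|\varphi\|_{H^2}\big(1+\|g\|_{(T)}\big), \tag{6}$$
$$\|g_0g_1\cdots g_n\|_{(T+1)}\le C\Big(1+\sum_i\|g_i\|_{(T)}\Big). \tag{7}$$

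*Proof.* Inequality (6) follows from
$$\varphi(g)=\varphi(-1)+\varphi'(-1)(g+1)+\int_{-1}^1\varphi''(\tau)(g-\tau)_+\,d\tau.$$
By polarization, the product in (7) is a fixed linear combination of the $(n+1)$-th powers of the functions $(\pm g_0\pm\dots\pm g_n)/(n+1)$. Apply (6) to each power. ∎

**Proposition 3.1.** *If $T\ge2$ and $s>s_T$, then $\|f\|_{(T)}\le C\|f\|_{C^s}$, with $C$ depending only on $n,T,s$.*

*Proof.* We may take $s$ noninteger, $\|f\|_{C^s}\le1$, and $f$ extended with compact support.

The case $T=2$ is known [7, 8], and we recall a short proof. We have $f\in H^{(n+3)/2}(\mathbb R^n)$. Fourier inversion in polar coordinates, with $\hat f$ suitably normalized, gives
$$f(x)=\int_{|\omega|=1}\varphi_\omega(\langle\omega,x\rangle)\,d\omega,\qquad\varphi_\omega(\tau)=\operatorname{Re}\int_0^\infty\hat f(r\omega)e^{ir\tau}r^{n-1}dr.$$
By Plancherel's theorem,
$$\int\|\varphi_\omega\|_{H^2(\mathbb R)}^2\,d\omega\le C\int|\hat f(\zeta)|^2|\zeta|^{n-1}(1+|\zeta|^2)^2d\zeta\le C.$$
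Now apply (6) with $g=\langle\omega,\cdot\rangle/\sqrt n$ and integrate over $\omega$.

Assume the assertion for $T$, and let $s>s_{T+1}$. By (3), we can choose $\sigma>s_T$ and $p>n$ such that
$$\beta:=s-\frac n2-2+\frac n\sigma-\frac np>0.$$
Fix an integer $r>\max\{s,\sigma\}$. Expand $f$ in compactly supported tensor-product wavelets of class $C^r$ [15, Chapters 3 and 6]. On $X$, this writes $f$ as a uniformly convergent sum. For each $h=1,\frac12,\frac14,\dots$, the sum has at most $2^n$ terms of the form
$$f_h(x)=\sum_{m\in\mathbb Z^n,\ |m|\le C/h}c_m\prod_{i=1}^nw_i(x_i/h-m_i),\qquad|c_m|\le Ch^s.$$
Each $w_i$ is one of two fixed $C^r$ functions supported in an interval $[-a,a]$. It suffices to prove $\|f_h\|_{(T+1)}\le Ch^\beta$.

We write $f_h$ as an average of products, each having one slowly varying factor and $n$ univariate factors. Put $\lambda=h^{2/\sigma}\in[h,1]$. Fix $\chi\in C_c^\infty(\mathbb R^n)$ equal to $1$ on $[-a,a]^n$. Let $\varepsilon_{i,l}$ be independent uniform signs, put $\varepsilon_m=\prod_i\varepsilon_{i,m_i}$, and define
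$$v_i(x)=\sum_{l\in\mathbb Z}\varepsilon_{i,l}\,w_i(x_i/h-l),\qquad G(y)=\sum_mc_m\varepsilon_m\,\chi(y-hm/\lambda),\qquad g(x)=G(x/\lambda).$$
The $\varepsilon_m$ are orthonormal, and $\chi((x-hm)/\lambda)=1$ on the support of the $m$-th wavelet. Therefore
$$f_h=\mathbb E[g\,v_1\cdots v_n]. \tag{8}$$

At each $y$, at most $C(\lambda/h)^n$ summands of $G$ are nonzero, and the same holds for its derivatives. Bonami's inequality [16, Theorem 9.21] states that a polynomial of degree $n$ in independent signs has $L^p$ norm at most $(p-1)^{n/2}$ times its $L^2$ norm. Hence
$$\big(\mathbb E|\partial^\nu G(y)|^p\big)^{1/p}\le Ch^s(\lambda/h)^{n/2},\qquad|\nu|\le r+1.$$
The function $G$ is supported in a deterministic set of volume at most $Ch^{-n}$. Put $\Gamma=\|G\|_{C^r(\mathbb R^n)}$. The Sobolev embedding $W^{r+1,p}\subset C^r$ gives
$$\mathbb E\,\Gamma\le Ch^{s-n/p}(\lambda/h)^{n/2}=Ch^{\beta+2}.$$

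We have $|g|\le\Gamma$. The induction hypothesis gives
$$\|g\|_{(T)}\le C\|g\|_{C^\sigma}\le C\lambda^{-\sigma}\Gamma=Ch^{-2}\Gamma.$$
Moreover, $|v_i|\le C$, and (6) gives $\|v_i\|_{(T)}\le C\|v_i\|_{(2)}\le Ch^{-2}$. Normalizing the factors and using (7) and (8), we obtain $\|f_h\|_{(T+1)}\le Ch^{-2}\,\mathbb E\,\Gamma\le Ch^\beta$. ∎

**Proposition 3.2.** *Let $T\ge2$ and $s>s_T$. There is $\tau>0$ such that $\mathrm{id}+P\in\mathcal F_T(2n)$ whenever $\|P\|_{C^s}\le\tau$. The realization has $\mathcal C_t=\mathbb R^n\times\mathbb R^n_+$ for $t\ge2$.*

*Proof.* Put $\theta=1/(4+2\sqrt n)$. By Proposition 3.1, for small $\tau$ we can write $P=\theta^{2T-1}g_1$, where every component of $g_1$ lies in $\mathcal B_T$.

Taking the mean of $\varsigma g_+$ defines a continuous surjection from the probability measures on pairs $(\varsigma,g)\in\{\pm1\}\times\mathcal B_k$ onto $\mathcal B_{k+1}$. A continuous surjection between compact metric spaces has a Borel right inverse [17, Section I.4]. Use these inverses, independently for the $n$ components, as transition kernels. We obtain a Markov chain $(\Sigma_t,g_t)$, in which $\Sigma_t$ is a diagonal sign matrix and the components of $g_t$ lie in $\mathcal B_{T-t+1}$. On $X$,
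$$g_t=\mathbb E_t[\Sigma_{t+1}(g_{t+1})_+],\qquad g_T(x)=Wx+b,$$
with $\|W\|,|b|\le\sqrt n$. The state spaces are compact metric spaces, so a Borel injection encodes each state by a real number $\xi_t$.

Write $x_1=u_1$ and $x_t=(u_t,v_t)$ for $t\ge2$. Set
$$\Phi_1=u_1+\theta\Sigma_2v_2,\qquad\Phi_t=\begin{pmatrix}u_t-\theta u_{t-1}\\v_t-\theta\Sigma_{t+1}v_{t+1}\end{pmatrix}\ (1<t<T),\qquad\Phi_T=\begin{pmatrix}u_T-\theta u_{T-1}\\v_T-\theta Wu_T-\theta^Tb\end{pmatrix}.$$
Then $\|M-I\|\le\theta(2+\sqrt n)=1/2$, so Assumption 1 holds with $K=2n$ and $\mathcal C_1=X$. For $x_1=x\in X$, the later stages are solved by
$$u_t=\theta^{t-1}x,\qquad v_t=\theta^{2T-t}\big(g_t(x)\big)_+.$$
Thus $F(x)=x+\theta^{2T-1}g_1(x)=x+P(x)$. ∎

To reach maps far from the identity, we use an interpolation in the spirit of Minty's finite extension theorem [18].

**Lemma 3.2.** *Let $F_0$ be Lipschitz and strongly monotone on a cube $X'$, and let $Y$ be a compact subset of its interior. Then $F_0$ is a uniform limit on $Y$ of continuous maps $G$ with the following property. For every $\mu>0$ and every compactly supported probability density $\varrho$, we have $\mu\,\mathrm{id}+G*\varrho\in\mathcal F_2$.*

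*Proof.* Let $a_1,\dots,a_m$ be the points of $\eta\mathbb Z^n\cap X'$. Put $p_i=F_0(a_i)$ and $d_i=\langle a_i,p_i\rangle$. Let $A$ and $P$ have columns $a_i$ and $p_i$. Choose $\kappa>0$ with
$$2\kappa\le S_{ij}:=\langle a_i-a_j,p_i-p_j\rangle\qquad(i\ne j).$$
Let $\mathcal C$ be the unit simplex in $\mathbb R^m$. Define $G(x)=Py(x)$, where $y(x)$ is the unique solution of
$$0\in\kappa y+\tfrac12(P^\top A-A^\top P)y-P^\top x+\tfrac12d+\mathcal N_{\mathcal C}(y). \tag{9}$$

Comparing (9) at two points gives $\langle G(x)-G(x'),x-x'\rangle\ge\kappa|y(x)-y(x')|^2$. Thus $G$ is monotone and Lipschitz. At $x=a_j$ and $y=e_j$, the $i$-th component of the affine part of (9) is $\kappa\delta_{ij}+S_{ij}/2-d_j/2$. This is smallest at $i=j$, so $G(a_j)=p_j$.

Let $x\in Y$, and let $e$ be a unit vector in the direction of $G(x)-F_0(x)$. For small $\eta$, some node $a$ lies within $\sqrt n\,\eta$ of $x+2\sqrt n\,\eta e$. Monotonicity of $G$ gives
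$$\sqrt n\,\eta\,|G(x)-F_0(x)|\le\langle G(x)-F_0(x),a-x\rangle\le\langle F_0(a)-F_0(x),a-x\rangle\le C\eta^2.$$
This proves uniform convergence as $\eta\to0$.

Finally, let $\xi_2$ have density $\varrho$. Take $\Phi_1=\mu x+Py$, and use (9), with $x-\xi_2$ in place of $x$, as the second stage. The data are bounded, and the symmetric part of $M$ is $\operatorname{diag}(\mu I,\kappa I)$. The first-stage map is $\mu\,\mathrm{id}+G*\varrho$. ∎

**Theorem 3.1.** *Let $n\ge3$, $T\ge2$ and $s>s_T$. Every $F\in C^s$ that is strongly monotone on $X$ belongs to $\mathcal F_T$.*

*Proof.* Extend $F$ to a $C^s$ map on $\mathbb R^n$. By continuity of its Jacobian, there is $\mu>0$ such that $F_0=F-2\mu\,\mathrm{id}$ is strongly monotone on a cube $X'$ containing $X$ in its interior. Fix $s'\in(s_T,s)$, and let $\tau$ be given by Proposition 3.2 for $s'$.

Choose a smooth density $\varrho$ with support so close to the origin that $Y=X-\operatorname{supp}\varrho$ lies in the interior of $X'$ and
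$$\|F_0-F_0*\varrho\|_{C^{s'}}\le\mu\tau/2.$$
Convolution with $\varrho$ is bounded from $C(Y)$ to $C^{s'}$. Lemma 3.2 therefore provides $G$ with $\|(F_0-G)*\varrho\|_{C^{s'}}\le\mu\tau/2$. Now
$$F=\big(\mu\,\mathrm{id}+G*\varrho\big)+\mu\Big(\mathrm{id}+\frac{F_0-G*\varrho}{\mu}\Big).$$
The first term lies in $\mathcal F_2$ and the second in $\mathcal F_T$. Hence $F\in\mathcal F_T$. ∎

## 4 Complexity Analysis

For a family $\mathcal A$ of maps on $X$, let $\operatorname{ent}(\epsilon,\mathcal A)$ be the logarithm of the least number of sets of $\|\cdot\|_\infty$-diameter at most $\epsilon$ that cover $\mathcal A$. The notation $\tilde O$ hides a constant and a fixed power of the logarithm of the inverse accuracy.

The recursion (2) alternates between taking an expectation and solving a variational inequality. We show that the first operation changes the entropy exponent as in (3), and that the second does not increase it.

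The first lemma combines a partition of Dudley's type [19] with Maurey's sampling argument at several scales, as in [20]. The convex controls reduce the variance of the samples.

**Lemma 4.1.** *Let $\mathcal A$ be a DC-bounded family of real functions on $\mathbb R^n$ with $\operatorname{ent}(\epsilon,\mathcal A)=\tilde O(\epsilon^{-\alpha})$. Suppose that $\alpha=0$ or $1\le\alpha\le\min\{2,n/2\}$, and put*
$$s=\frac{n+3}2\quad\text{if }\alpha=0,\qquad s=\frac n2+2-\alpha\quad\text{otherwise}.$$
*Then $\operatorname{ent}(\delta,\overline{\operatorname{conv}}\,\mathcal A)=\tilde O(\delta^{-n/s})$. The constants depend only on $n$, $\alpha$ and the constants in the hypotheses.*

*Proof.* Let $h$ be small and $\delta=h^s$. Since $s\ge2$, we have $\delta\le h^2$. Let $Z$ be a $\delta$-dense grid in $X$ with at most $C\delta^{-n}$ points.

It suffices to consider finite convex combinations. Write one as $f=\mathbb E\phi$, with $\phi$ random in $\mathcal A$. All these functions are uniformly Lipschitz. So it suffices to describe $f|_Z$, with error $C\delta$, by $\tilde O(h^{-n})$ bits.

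*Step 1: a partition adapted to $f$.* Let $c_\phi$ be uniformly Lipschitz controls with $c_\phi(0)=0$, and put $c=\mathbb Ec_\phi+|\cdot|^2/2$. Its conjugate $c^*$ has a $1$-Lipschitz gradient. For $p\in h\mathbb Z^n$ with $|p|\le C$, let $\ell_p(x)=\langle p,x\rangle-b_p$, where $b_p$ is $c^*(p)$ rounded up to a multiple of $h^2$. Then $\ell_p\le c$ everywhere. The $b_p$ are bounded, so $\tilde O(h^{-n})$ bits specify all of them.

For $x\in X$, take $p_x\in\partial c(x)$ and a nearest grid point $p$. Then
$$c(x)-\ell_p(x)\le c^*(p)-c^*(p_x)-\langle p-p_x,x\rangle+h^2\le Ch^2.$$
Partition $Z$ into cells according to the first $p$ that maximizes $\ell_p(z)$. On the cell of $p$ we have $0\le c-\ell_p\le Ch^2$.

For a probability measure $\pi$ on one cell, let $J_\pi g=\int g\,d\pi-g(\int x\,d\pi)$. The preceding bounds give $J_\pi c\le Ch^2$. By strong convexity of $c$, each cell has diameter at most $Ch$. Since $\phi$ is Lipschitz and $|J_\pi\phi|\le J_\pi c_\phi$,
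$$|J_\pi\phi|\le Ch,\qquad\mathbb E|J_\pi\phi|\le Ch^2. \tag{10}$$

*Step 2: removing the affine part.* In each cell choose, by a fixed rule, points $a_i$ spanning a simplex of maximal volume in the affine hull of the cell. By Cramer's rule, each $z$ in the cell is $\sum_i\lambda_ia_i$, with $\sum_i\lambda_i=1$ and $|\lambda_i|\le1$. Define $Ig(z)=\sum_i\lambda_ig(a_i)$. This operator has norm at most $n+1$. Rounding $f$ at the chosen points describes $If$ with error $C\delta$ and costs $\tilde O(h^{-n})$ bits.

Put $\psi=\phi-I\phi$ and $W=\sum_i\lambda_i^+\le n+1$. Let $\pi$ give mass $1/W$ to $z$ and $\lambda_i^-/W$ to $a_i$. Let $\pi'$ give mass $\lambda_i^+/W$ to $a_i$. These probability measures have the same barycenter, so $\psi(z)=W(J_\pi\phi-J_{\pi'}\phi)$. By (10), for some $C_0\ge1$,
$$|\psi(z)|\le C_0h,\qquad\mathbb E|\psi(z)|\le Ch^2\qquad(z\in Z). \tag{11}$$

*Step 3: sampling the remainder.* Put $\epsilon_j=2^{-j}C_0h$, and let $k$ be the first index with $\epsilon_k\le\delta$. The set $\{g-Ig:g\in\mathcal A\}\subset\mathbb R^Z$ is determined by the partition. Fix $\epsilon_j$-nets of it whose cardinalities have logarithm $\tilde O(\epsilon_j^{-\alpha})$.

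Put $\psi_0=0$. For $j\ge1$, take a net point $w$ within $\epsilon_j$ of $\psi$, and put $\psi_j=\operatorname{sign}(w)(|w|-\epsilon_j)_+$. Pointwise, $|\psi_j|\le|\psi|$ and $|\psi_j-\psi|\le2\epsilon_j$. By (11), the increment $d_j=\psi_j-\psi_{j-1}$ satisfies
$$|d_j(z)|\le6\epsilon_j,\qquad\mathbb E\,d_j(z)^2\le CV_j,\qquad V_j:=\epsilon_j\min\{\epsilon_j,h^2\}.$$
Note that $V_j\ge\epsilon_j\delta/2$ for $j\le k$. Bernstein's inequality and a union bound over $Z$ now show that some average of
$$\big\lceil Ck^2\log(2|Z|)\,V_j/\delta^2\big\rceil$$
realizations of $d_j$ is within $\delta/k$ of $\mathbb Ed_j$ throughout $Z$. Each realization is specified by two net points, hence by $\tilde O(\epsilon_j^{-\alpha})$ bits.

On $Z$ we have $f=If+\sum_{j\le k}\mathbb Ed_j+\mathbb E(\psi-\psi_k)$, so our description has error $C\delta$. The number of bits used in Step 3 is
$$\tilde O\Big(\delta^{-2}\sup_{0<\epsilon\le C_0h}\epsilon^{1-\alpha}\min\{\epsilon,h^2\}\Big).$$
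The supremum is $C_0h^3$ if $\alpha=0$, and $h^{4-2\alpha}$ if $1\le\alpha\le2$. In both cases the total is $\tilde O(h^{-n})$. ∎

The recourse dimensions may be much larger than $n$. To keep them out of the exponent, we measure entropy only along $n$-dimensional inputs.

**Definition 4.1.** *A DC-bounded family $\mathcal A$ of maps on $\mathbb R^k$ has exponent $\alpha$ if, for every $L$,*
$$\operatorname{ent}\big(\epsilon,\{g\circ u:g\in\mathcal A\}\big)=\tilde O(\epsilon^{-\alpha})$$
*uniformly over all $L$-DC maps $u:\mathbb R^n\to\mathbb R^k$.*

**Lemma 4.2.** *(i) Affine maps with bounded coefficients have exponent $0$. So do the projections onto the polyhedra allowed by Assumption 1, for fixed $K$.*

*(ii) If two families have exponent $\alpha$, so do the families of their pairs and of their compositions.*

*(iii) If the family in Lemma 2.2 has exponent $\alpha$, so does the family of fixed-point maps $\phi_\Theta$.*

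*Proof.* Part (i): The sets $u(X)$ lie in a fixed cube. For affine maps, round the coefficients. On that cube, each component of a projection is a maximum of minima of its affine pieces [21]. There are at most $2^K$ pieces, their coefficients are bounded, and there are boundedly many max–min patterns. Rounding again gives entropy $\tilde O(1)$.

Part (ii): Pairs are immediate. For compositions $g'\circ g\circ u$, first cover the maps $g\circ u$ and choose a member of each covering set. By Lemma 2.1, these members are uniformly DC. Apply Definition 4.1 to the outer family at each of them. The outer maps are uniformly Lipschitz, so the resulting cover has diameters at most $C\epsilon$.

Part (iii): Fix $r$ with $\rho^r\le1/8$, and let $\Theta^{[r]}(w,\cdot)$ be the $r$-th iterate of $\Theta(w,\cdot)$. By (i) and (ii), these iterates have exponent $\alpha$. Fix an $L$-DC map $u$. By Lemmas 2.1 and 2.2, the maps $\phi_\Theta\circ u$ are DC-bounded, uniformly in $u$.

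Consider a class of maps $\Theta$ for which the functions $\phi_\Theta\circ u$ form a set of diameter at most $\epsilon$. Let $y_0$ be one of these functions. Throughout the class,
$$\|\Theta^{[r]}(u,y_0)-\phi_\Theta\circ u\|_\infty\le\epsilon/8.$$
The pair $(u,y_0)$ is an admissible input in Definition 4.1. So the functions $\Theta^{[r]}(u,y_0)$ can be covered by $\exp(\tilde O(\epsilon^{-\alpha}))$ sets of diameter $\epsilon/4$. This splits the class into subclasses of diameter at most $\epsilon/2$. Start from a single class of bounded diameter, and sum the logarithms over the dyadic scales. ∎

**Theorem 4.1.** *Let $n\ge3$ and $T\ge2$. For every $K$,*
$$\operatorname{ent}(\epsilon,\mathcal F_T(K))=\tilde O(\epsilon^{-n/s_T}),$$
*with constants depending on $n,T,K$. If $K\ge2n$, then*
$$\lim_{\epsilon\downarrow0}\frac{\log\operatorname{ent}(\epsilon,\mathcal F_T(K))}{\log(1/\epsilon)}=\frac n{s_T}.$$

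*Proof.* There are finitely many choices of dimensions, so fix one. The family $\mathcal R_T$ has exponent $0$.

Suppose that $\mathcal R_t$ has exponent $\alpha$, where $t\ge2$. By (5) and Lemma 4.2, so does $\mathcal S_t$. So does the family of maps
$$y\mapsto By+D\phi(y)+q,\qquad\phi\in\mathcal S_t,\quad\|B\|,\|D\|,|q|\le K.$$
By (2), after composition with an $L$-DC input $u$, the family $\mathcal R_{t-1}$ lies in the closed convex hull of this family. We apply Lemma 4.1 to each component, with constants uniform in $u$.

The first application changes the exponent from $0$ to $n/s_2$. By (4), the later applications are permitted, and by (3) each changes $n/s_j$ to $n/s_{j+1}$. After $T-1$ applications, $\mathcal R_1$ has exponent $n/s_T$. Taking $u=\mathrm{id}$ proves the upper bound.

For the lower bound, let $\mathcal U$ be any ball in $C^s$. Add to its center smooth bumps of height $ch^s$, with arbitrary signs, in about $h^{-n}$ disjoint cubes of side $h$. For small $c>0$, these maps stay in $\mathcal U$. Thus, for some $c'>0$ and all small $\epsilon$,
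$$\operatorname{ent}(\epsilon,\mathcal U)\ge c'\epsilon^{-n/s}. \tag{12}$$
By Proposition 3.2, $\mathcal F_T(2n)$ contains such a ball for every $s>s_T$. Let $s\downarrow s_T$. ∎

**Theorem 4.2.** *Let $n\ge3$, $T\ge2$ and $1\le s<s_T$. Outside a meagre subset of $C^s$, every map has positive uniform distance from each $\mathcal F_T(K)$. In particular, strongly monotone maps outside $\mathcal F_T$ exist arbitrarily $C^s$-close to the identity.*

*Proof.* The uniform closure of $\mathcal F_T(K)$ meets $C^s$ in a closed subset of $C^s$. Since $n/s>n/s_T$, Theorem 4.1 and (12) show that this subset contains no ball. The union over $K$ is therefore meagre, and its complement is dense by Baire's theorem. Since $s\ge1$, all maps sufficiently $C^s$-close to the identity are strongly monotone. ∎

**Corollary 4.1.** *Let $n\ge3$.*

*(i) We have $\mathcal F_2\subsetneq\mathcal F_3\subsetneq\mathcal F_4\subsetneq\cdots$. More precisely, $\mathcal F_{T+1}(2n)\not\subseteq\mathcal F_T$ for every $T\ge2$.*

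*(ii) For $s\ge1$, all strongly monotone $C^s$ maps belong to $\bigcup_T\mathcal F_T$ if and only if $s>\max\{2,n/2\}$.*

*Proof.* For (i), choose $s\in(s_{T+1},s_T)$. By Proposition 3.2, a $C^s$ neighborhood of the identity lies in $\mathcal F_{T+1}(2n)$. By Theorem 4.2, it does not lie in $\mathcal F_T$.

For (ii), if $s>\max\{2,n/2\}$, then $s>s_T$ for some $T$, and Theorem 3.1 applies. Otherwise $s<s_T$ for every $T$, so $C^s\cap\bigcup_T\mathcal F_T$ is meagre. It then cannot contain a neighborhood of the identity. ∎

**Remark 4.1.** *For $n=3$, the thresholds are $3,\ 5/2,\ 23/10,\dots$. For $n=4$, they are $s_T=2+6/(3T-2)$. For instance, in three variables every strongly monotone $C^{2.4}$ map has a four-stage realization under Assumption 1, and a generic one has no three-stage realization.*

**Remark 4.2.** *The hierarchy concerns exact realization. By Lemma 3.2, two-stage problems approximate every Lipschitz strongly monotone map uniformly. For the generic maps of Theorem 4.2, the constant $K$ must tend to infinity along any approximating sequence of $T$-stage problems.*

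## 5 Conclusions

For affine MSVIs satisfying Assumption 1 with at least three first-stage variables, we have determined the smoothness threshold for exact realization with $T$ stages and the entropy exponent of the first-stage maps. Both change strictly with $T$, so additional recourse variables cannot in general replace a stage. The endpoint $s=s_T$, the case $n=2$ and problems with unbounded data are not settled here.
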